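# A note on the cost of exact universal generation of integer-valued random variables from the characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generators which are exact for every square-integrable integer-valued random variable, and which access its law only by evaluating the characteristic function and its derivatives, up to a fixed order, at real points. Let $\Delta$ be the mean absolute deviation and $\sigma$ the standard deviation. On each unimodal square-integrable law, any such generator needs an expected number of evaluations of order at least $\Delta$ for one variate, set-up included. On some symmetric unimodal laws with bounded $\Delta$, it needs order $\log\log\sigma$. We construct a generator whose cost is at most of the order of the sum of these two bounds. This determines the optimal order at every log-concave law and, as the tilting vanishes, at the Poisson-Tweedie laws with index in $(0,1)$. In the same model, square-integrability cannot be replaced by a lower moment condition, and the first derivative does not suffice.

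**1. Introduction.** Many discrete distributions have a simple characteristic function (c.f.) $\phi$ and an intractable probability function (p.f.). Barabesi and Pratelli (2014) give a rejection algorithm which generates any square-integrable integer-valued random variable (r.v.) from $\phi$, $\phi'$ and $\phi''$, following the method of Devroye (1981) for densities. For the Poisson and Binomial distributions, its expected number of iterations tends to about $1.57$. However, the set-up and the acceptance test involve integrals, which must themselves be obtained from values of $\phi$ and its derivatives. It is therefore natural to ask how many values are needed. The same authors also raise the question of removing square-integrability.

The earlier work in this setting mainly concerns algorithms. Barabesi and Pratelli (2015) extend the rejection approach, again by means of integrals. Devroye (1986b) avoids exact integration for densities, given suitable bounds on the c.f. Devroye (1991) generates nonnegative integer-valued r.v.'s from the generating function or from the moments. Chewi *et al.* (2022) prove worst-case lower bounds for constructing rejection envelopes, but their oracle returns unnormalized probabilities. We are not aware of published lower bounds on the number of values of the c.f. needed for exact generation.

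We adopt the following model. Fix an integer $r\ge2$. An *evaluation* at a real point $t$ returns those of $\phi(t),\phi'(t),\dots,\phi^{(r)}(t)$ which exist. When the moments exist, it thus provides the quantities $\mathrm E[g(X)e^{itX}]$ of Barabesi and Pratelli (2014) for all polynomials $g$ of degree at most $r$. A *generator of order $r$* chooses its evaluation points, its stopping time and its output by arbitrary measurable rules, based on a random seed and on the previous answers. It is *exact* for a law if it stops almost surely with an output having that law. It is *universal* if it is exact for all square-integrable laws on $\mathbb Z$.

Let $N$ be the number of evaluations used for one variate, set-up included. Put $\Delta=\min_a\mathrm E|X-a|$ and $\sigma^2=\mathrm{Var}[X]$. With $c_0$ and $C_0$ positive absolute constants, we prove the following.

- Every universal generator of order $r$ has $\mathrm E[N]\ge \Delta/(16(r+1))-1/2$ on every unimodal square-integrable law.
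- There are symmetric unimodal laws, with $\Delta\le3$ and arbitrarily large finite $\sigma$, on which every universal generator of any order has $\mathrm E[N]\ge c_0\log\log\sigma$.
- One universal generator of order $2$ has $\mathrm E[N]\le C_0(1+\Delta+\log\log(3+\sigma))$ on all square-integrable laws.
- For $0<\gamma<2$, no generator is exact for all laws with $\mathrm E|X|^\gamma<\infty$. Moreover, no universal generator uses only $\phi$ and $\phi'$.

The first bound holds law by law. Hence a universal generator needs order $\sqrt\lambda$ evaluations on the Poisson law with mean $\lambda$, even if it was designed to be fast on that very law.

Section 2 contains the lower bounds and Section 3 the generator. Sections 4 and 5 treat the distributions considered by Barabesi and Pratelli (2014). Section 6 discusses the scope of the results.

**2. The lower bounds.** Evaluation points are regarded as elements of $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a summable sequence $\mu$ we write $\hat\mu(t)=\sum_y\mu(y)e^{ity}$, so that the c.f. of a p.f. $p$ is $\hat p$. We fix a smooth even real function $\psi$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. The function $\kappa(u)=(2\pi)^{-1}\int\psi(t)e^{itu}\,\mathrm dt$ is real and decreases rapidly together with its derivatives.

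Let $F\subset\mathbb T$ be a finite symmetric set containing $0$. Denote by $V_s(F)$ the space of real sequences of the form

$$T(y)=\sum_{t\in F}P_t(y)e^{ity},\qquad y\in\mathbb Z,$$

where the $P_t$ are polynomials of degree at most $s$. This space is translation invariant and has dimension $(s+1)|F|$. Its elements satisfy the linear recurrence with characteristic polynomial $\prod_{t\in F}(z-e^{it})^{s+1}$. Thus a nonzero element cannot vanish at $(s+1)|F|$ consecutive integers.

Given a p.f. $p$, a *certificate* for $x\in\mathbb Z$ is a nonzero real sequence $T$ such that

$$T(y)\le0\quad(y\ne x),\qquad\sum_{y\ne x}p(y)|T(y)|\le p(x)T(x).\tag{1}$$

The first result shows that, without a certificate, the evaluations cannot rule out that $x$ has probability zero. Its separation step is the classical duality for moment problems (Karlin and Studden, 1966). Since evaluation points may be random, we also need agreement on whole neighborhoods.

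**Result 1.** Let $p$ be a p.f., $x\in\mathbb Z$ and $1\le s\le r$. If $V_s(F)$ contains no certificate for $x$, there is a p.f. $q$ such that

(i) $q(x)=0$;

(ii) $\sum_y|y|^r|q(y)-p(y)|<\infty$, and $\sum_yy^j(q(y)-p(y))=0$ for $0\le j\le s$;

(iii) $\hat q=\hat p$ on an open set containing $F\setminus\{0\}$.

**Proof.** Write $V=V_s(F)$. Let $\mathcal M$ be the convex set of finitely supported real sequences $\mu$ with $p(y)+\mu(y)\ge0$ for $y\ne x$. Map $\mathcal M$ affinely into $\mathbb R\times V^*$ by

$$\mu\mapsto\Big(p(x)+\mu(x),\ T\mapsto\sum_yT(y)\mu(y)\Big).$$

Suppose that the origin is not interior to the image. Then there is a nonzero pair $(\lambda,T)\in\mathbb R\times V$ such that

$$\sum_yT(y)\mu(y)\le\lambda(p(x)+\mu(x)),\qquad\mu\in\mathcal M.$$

Since $\mu(x)$ is unrestricted, $\lambda=T(x)$, and so $T\ne0$. A large mass at $y\ne x$ gives $T(y)\le0$. Taking $\mu=-p$ on $[-n,n]$ and zero elsewhere, and letting $n\to\infty$, gives the second part of (1). This contradicts the hypothesis, so the origin is an interior point.

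Now put

$$\Lambda(\mu)=\Big(p(x)+\mu(x),\sum_y\mu(y),\sum_yy\mu(y),\dots,\sum_yy^s\mu(y)\Big)\in\mathbb R^{s+2}.$$

The space $V$ is the direct sum of its polynomials and its part with nonzero frequencies. Hence there are $\mu_1,\dots,\mu_{s+3}\in\mathcal M$ which annihilate the latter part, and whose images under $\Lambda$ are the vertices of a simplex with the origin in its interior.

Let $\mu$ be one of them. The trigonometric polynomial $\hat\mu$ has a zero of order at least $s+1$ at each point of $F\setminus\{0\}$. Take $\delta>0$ so small that the $2\delta$-neighborhoods of the points of $F$ are disjoint arcs. Define a real sequence $\nu$ by

$$\hat\nu(t)=\hat\mu(t)\sum_{u\in F\setminus\{0\}}\psi((t-u)/\delta),$$

with differences taken in $[-\pi,\pi)$. The $j$-th derivative of $\hat\nu$ is $O(\delta^{s+1-j})$, and its support has measure $O(\delta)$. Integration by parts therefore gives

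$$|\nu(y)|\le C\delta^{s+2}(1+\delta|y|)^{-r-2},$$

where $C$ does not depend on $\delta$.

Let $W$ be the convolution on $\mathbb R$ of $\kappa^2$ and $(1+|u|)^{-r-2}$. It lies between two positive multiples of $(1+|u|)^{-r-2}$, and its Fourier transform vanishes outside $[-2,2]$. For a large constant $C'$, independent of $\delta$, the sequence

$$e(y)=C'\delta^{s+2}W(\delta y)-\nu(y)$$

satisfies

$$e\ge0,\qquad\sum_y|y|^re(y)<\infty,\qquad\sum_y(1+|y|)^se(y)=O(\delta).$$

By Poisson summation, the transform of the sequence $W(\delta y)$ vanishes outside the $2\delta$-neighborhood of $0$. Hence $\hat\mu+\hat e$ vanishes within distance $\delta/2$ of $F\setminus\{0\}$.

Replace each $\mu_j$ by the corresponding $\mu_j+e_j$. The vertices of the simplex move by $O(\delta)$. For small $\delta$, some convex combination $\bar\mu$ of the new sequences thus has $\Lambda(\bar\mu)=0$. Then $q=p+\bar\mu$ is a p.f. satisfying (i)-(iii). $\square$

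For a run with evaluation points $t_1,\dots,t_N$, we put $F=\{0,\pm t_1,\dots,\pm t_N\}$, so that $|F|\le2N+1$.

**Result 2.** Let $p$ be a p.f., and let a generator of order $r$ be exact for every p.f. $q$ with $\sum_yy^2|q(y)-p(y)|<\infty$. When it is run on $p$, its output almost surely has a certificate in $V_r(F)$. If $p$ is not square-integrable, or if the generator uses only $\phi$ and $\phi'$, the same holds with $V_1(F)$.

**Proof.** Take $s=r$ in general, and $s=1$ in the two special cases. Fix $x$, and suppose that $q$ satisfies (i) and (ii). Then $\hat q-\hat p$ is of class $C^r$, and its derivatives of orders $0,\dots,s$ vanish at $0$. Hence the generator cannot distinguish $p$ from $q$ by evaluating at $0$. For a non-square-integrable $p$, this uses the fact that a c.f. which is twice differentiable at $0$ has a finite second moment (Lukacs, 1970, Section 2.3). In that case neither evaluation returns a derivative beyond the first.

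There are countably many finite unions $O$ of open arcs with rational endpoints. For each $O$, select, if possible, one p.f. $q_O$ satisfying (i), (ii) and $\hat q_O=\hat p$ on $O$. A run on $p$ whose evaluation points all lie in $O\cup\{0\}$ coincides with the run on $q_O$ with the same seed. Since $q_O(x)=0$, the event that such a run occurs and returns $x$ is null. By Result 1, every run returning $x$ without a certificate belongs to one of these null events. A union over $x$ concludes the proof. $\square$

Result 2 applies in particular to a universal generator and a square-integrable $p$. We first deduce that the assumptions of Barabesi and Pratelli (2014) cannot be relaxed in this model.

**Result 3.** Let $p$ be a non-square-integrable p.f. which is positive on a half-line of integers. No generator is exact for all p.f.'s $q$ with $\sum_yy^2|q(y)-p(y)|<\infty$. In particular, for $0<\gamma<2$, no generator is exact for all laws with $\mathrm E|X|^\gamma<\infty$. Moreover, no universal generator uses only $\phi$ and $\phi'$.

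**Proof.** For the second assertion take $p(y)$ proportional to $(1+|y|)^{-3}$, and for the third take a Poisson p.f. By Result 2, it suffices in all cases to show that $V_1(F)$ contains no certificate.

Let $T(y)=A(y)+yB(y)$ be a certificate for $x$, where $A,B\in V_0(F)$. By Dirichlet's theorem there are integers $n_k\to\infty$ with $e^{itn_k}\to1$ for every $t\in F$. For each $y$ we have $T(y\pm n_k)/n_k\to\pm B(y)$. Both limits are nonpositive, so $B=0$. Consequently $T(x)=\lim_kT(x+n_k)\le0$. By (1), $T$ vanishes on a half-line, and hence everywhere, which is a contradiction. $\square$

The next bound comes from counting the frequencies of a certificate. Inequality (2) below is a discrete analogue of the pointwise Nikolskii inequalities of Borwein and Erdélyi (2000). We derive it by the standard comparison of rank and trace.

**Result 4.** Let $X$ be square-integrable and unimodal with mode $m$. Every universal generator of order $r$, run on the law of $X$, satisfies

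$$\mathrm E[N]\ge\frac{\mathrm E|X-m|}{16(r+1)}-\frac12\ge\frac{\Delta}{16(r+1)}-\frac12.$$

**Proof.** Consider a run returning $x$, where $p(x)>0$, with a certificate $T\in V_r(F)$. Put $d=(r+1)|F|$, $n=|x-m|+1$ and $u=p(2x-m)$. By unimodality, $p(x+h)\ge u$ for $|h|<n$.

The columns of the matrix $(T(x+j-k))_{1\le j,k\le n}$ are restrictions of translates of $T$. The matrix thus has rank at most $d$, and at most $d$ nonzero eigenvalues. Their moduli are bounded by the largest absolute row sum. Taking the trace gives

$$nT(x)\le d\sum_{|h|<n}|T(x+h)|.\tag{2}$$

By (1), $T(x)\ge0$ and $u\sum_{|h|<n}|T(x+h)|\le2p(x)T(x)$. If $T(x)>0$, it follows that

$$p(x)d\ge nu/2.\tag{3}$$

If $T(x)=0$ and $u>0$, then $T$ vanishes at $2n-1$ consecutive integers. Thus $d\ge2n$, and (3) holds again. For $u=0$ it is trivial.

Averaging (3) over the output, we obtain

$$(r+1)(2\mathrm E[N]+1)\ge\frac12\sum_{z\in\mathbb Z}(|z|+1)p(m+2z).$$

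For $z\ge1$, unimodality gives

$$4(z+1)p(m+2z)\ge2z\,p(m+2z)+(2z+1)p(m+2z+1).$$

The analogous inequality holds to the left of $m$, and $4p(m)\ge p(m-1)+p(m+1)$. Hence $(r+1)(2\mathrm E[N]+1)\ge\mathrm E|X-m|/8$. $\square$

We now give a quantitative form of Result 3. For $L\ge3$, let $p_L$ be the symmetric unimodal p.f. proportional to

$$w(y)=(1+|y|)^{-5/2}(1+|y|/L)^{-1}.$$

We have $1\le\sum_yw(y)\le2\zeta(5/2)-1<2$, so that $p_L(0)>1/2$. In addition,

$$\Delta\le2\zeta(3/2)-2\zeta(5/2)<3,\qquad\sigma^2\le2\int_0^\infty\frac{\mathrm dy}{\sqrt y\,(1+y/L)}=2\pi\sqrt L,$$

and $\sigma\to\infty$ as $L\to\infty$. Note also that a universal generator has $N\ge1$ almost surely. Otherwise it would return some fixed integer with positive probability on every input.

**Result 5.** There is an absolute constant $c_0>0$ such that every universal generator, of any order, has $\mathrm E[N]\ge c_0\log\log L$ on $p_L$.

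**Proof.** Let $T\in V_r(F)$ be a certificate for $0$, and now put $d=|F|$. By Result 2, and since $d\le3N$ and $p_L(0)>1/2$, it suffices to prove $\log\log L\le Cd$. Throughout, $C$ denotes absolute constants. The absolute constant $K$ is taken large enough for the inequalities below.

As $w>0$, (1) forces $T(0)>0$. We normalize $T(0)=1$, so that

$$\sum_yw(y)|T(y)|\le2.\tag{4}$$

Let $\ell_1\ge\dots\ge\ell_d$ be the lengths of the gaps between consecutive points of $F$ on the circle. Put $R_k=Kd/\ell_k$, $R_{d+1}=\infty$ and $H_k=R_1\cdots R_k$. Each $R_k$ is at least $Kd/(2\pi)$. We claim that

$$\min(R_{k+1},L)\le H_k^{60},\qquad1\le k\le d.\tag{5}$$

Granting this, let $k$ be the first index with $R_{k+1}\ge L$. Then $H_{j+1}\le H_j^{61}$ for $j<k$, and $L\le H_k^{60}$. Since $\ell_1\ge2\pi/d$, we get $\log L\le61^d\log(Kd^2)$, which is the required bound.

Suppose that (5) fails for some $k$. Put $H=H_k$, $D=H^{58}$ and $Q=\lceil H^{14}\rceil$. We shall find an integer $n\ge1$ with $T(n)>0$.

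*Step 1: grouping the frequencies.* Deleting the $k$ longest gaps leaves $k$ closed arcs, possibly reduced to points, which cover $F$. Each has length at most $Kd^2/R_{k+1}<1/(2D)$. Choose a point $\theta_j\in F$ in the $j$-th arc, with $\theta_1=0$. Let $\rho_j$ be the largest of the numbers $R_l$ associated with the deleted gaps adjacent to that arc. Since a gap is adjacent to at most two arcs,

$$Kd/(2\pi)\le\rho_j\le H,\qquad\prod_j\rho_j\le H^2.\tag{6}$$

The points of $F$ outside the $j$-th arc are at distance at least $Kd/\rho_j$ from $\theta_j$. Grouping the terms of $T$ by arcs, write $T(y)=\sum_je^{i\theta_jy}f_j(y)$.

*Step 2: each $f_j$ is nearly affine.* For $R\ge1$, the sequence $R^{-1}\kappa(z/R)$ has transform $\psi(Rt)$ on $[-\pi,\pi]$. Convolution with it preserves $y^le^{ity}$ if $|t|<1/(2R)$, and annihilates it if $1/R<|t|\le\pi$. Hence, for $\rho_j\le R\le D$ and $y\in\mathbb Z$,

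$$f_j(y)=\frac1R\sum_z\kappa\Big(\frac{y-z}R\Big)e^{-i\theta_jz}T(z).\tag{7}$$

Since $1\le R\le L$, we have $1/w(z)\le R^{5/2}(1+|z|/R)^{7/2}$. Using (4) and $R=\rho_j$, we find that $a_j=f_j(0)$ satisfies

$$|a_j|\le C\rho_j^{3/2}\le\rho_j^2.\tag{8}$$

For $R=D$, the right side of (7) is a smooth function of real $y$. The same estimate bounds its second derivative by $CD^{-1/2}$ on $[-D,D]$. Let $b_j$ be its derivative at $0$, and put

$$A(y)=\sum_ja_je^{i\theta_jy},\qquad B(y)=\sum_jb_je^{i\theta_jy}.$$

Then $A(0)=1$. For integers $|y|\le2Q$, Taylor's formula gives

$$|T(y)-A(y)-yB(y)|\le CdQ^2D^{-1/2}\le Cd/H\le1/4.\tag{9}$$

*Step 3: the sign of $T$ makes the slopes small.* By (6) and (8), $|A(y)|\le dH^2\le H^3$. Thus (9) yields

$$|B(y)-T(y)/y|\le2H^{-11},\qquad Q<|y|\le2Q.$$

Put $\beta=\max_j|b_j|$. For $0<|t|\le\pi$, the average of $e^{ity}$ over $Q$ consecutive integers has modulus at most $\pi/(Q|t|)$. The $\theta_j$ are separated by at least $Kd/H$. Hence such an average of $B(y)e^{-i\theta_jy}$ differs from $b_j$ by at most $\beta H/Q\le\beta/6$.

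Let $u_+$ and $u_-$ be the averages of $|T(y)/y|$ over $Q<y\le2Q$ and over $-2Q\le y<-Q$, and put $\eta=2H^{-11}+\beta/6$. The ratio $T(y)/y$ is nonpositive on the first range and nonnegative on the second. Since $\theta_1=0$,

$$|b_1+u_+|\le\eta,\qquad|b_1-u_-|\le\eta.$$

Therefore $u_++u_-\le2\eta$, and $|b_j|\le u_++\eta\le3\eta$ for every $j$. It follows that $\beta\le12H^{-11}$.

*Step 4: an approximate period.* Divide the $j$-th factor of $\mathbb T^k$ into $\lceil\rho_j^4\rceil$ equal arcs. The pigeonhole principle and (6) give an integer $n$ such that

$$1\le n\le\prod_j\lceil\rho_j^4\rceil\le H^{10},\qquad|e^{i\theta_jn}-1|\le2\pi\rho_j^{-4}\quad(1\le j\le k).$$

By (6) and (8), $|A(n)-1|\le2\pi\sum_j\rho_j^{-2}\le1/4$. By Step 3, $|nB(n)|\le12d/H\le1/4$. Hence (9) gives $T(n)\ge1/4$, contrary to (1). This proves (5). $\square$

**3. The matching generator.** Let $X$ be square-integrable. One evaluation at $0$ provides $m=\mathrm{Round}(\mathrm E[X])$ and $\tau^2=\mathrm E[Y^2]$, where $Y=X-m$. We have $\tau^2\le\sigma^2+1/4$ and $\mathrm E|Y|\le2\Delta+1/2$.

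With $I$ denoting the indicator function, the orthogonality of the roots of unity gives

$$\mathrm E[g(Y)I(n\mid Y-x)]=\frac1n\sum_{l=0}^{n-1}e^{-2\pi ilx/n}\,\mathrm E[g(Y)e^{2\pi ilY/n}].\tag{10}$$

This is a finite version of the generalized inversion formula of Barabesi and Pratelli (2014). For $g\equiv1$ it is the usual aliasing identity (see Abate and Whitt, 1992), which overestimates $P(Y=x)$. We subtract penalties to obtain an underestimate.

For $j\ge0$, put

$$L_j=2^{(4/3)^j},\qquad G_j(u)=\sqrt{L_j}\,(1-\cos(\pi u/L_j)),$$

and let $J$ be the first index with $L_J\ge\tau$. For a power of two $n$, let $n_j=\max(1,2^{-j}n)$ and $Z_n=\mathbb Z\cap(-n/2,n/2]$. For $x\in Z_n$, define

$$T_{n,x}(y)=I(n\mid y-x)\Big(1-\frac{4y^2}{n^2L_J^2}\Big)-\sum_{j=0}^JI(n_j\mid y-x)\,G_j(2y/n)$$

and $h_n(x)=\mathrm E[T_{n,x}(Y)]$.

By (10), all the values $h_n(x)$ are determined by evaluations at the points $2\pi l/n$, for $0\le l<n$, and $2\pi l/n_j\pm2\pi/(nL_j)$, for $0\le l<n_j$ and $0\le j\le J$. There are at most $5n+2(J+1)$ such points. Because the moduli $n_j$ decrease, $J$ enters this count as a summand rather than as a factor.

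The algorithm compares one uniform variate with increasing lower bounds, in the spirit of the series method (Devroye, 1986a) and of Łatuszyński *et al.* (2011).

```
evaluate at 0 and compute m, J
set n := smallest power of two with n ≥ J+1
set S := 0, and a(x) := 0 for every x
generate U uniformly on [0,1]
loop
     compute h_n(x) for all x in Z_n
     for x in Z_n, in increasing order
          if h_n(x) > a(x) set S := S + h_n(x) − a(x), a(x) := h_n(x)
          if U < S return m + x
     set n := 2n
```

**Result 6.** This algorithm is a universal generator of order $2$. For an absolute constant $C_0$ and every square-integrable integer-valued r.v.,

$$\mathrm E[N]\le C_0(1+\Delta+\log\log(3+\sigma)).$$

**Proof.** We first check that $T_{n,x}(y)\le I(y=x)$. This is clear unless $y\ne x$ and $n\mid y-x$. In that case all the indicators in $T_{n,x}(y)$ equal $1$, and $u=2y/n$ satisfies $|u|\ge1$. If $|u|\ge L_J$, the first term is nonpositive. If $|u|\le L_0=2$, then $G_0(u)\ge\sqrt2$. Otherwise $L_{j-1}\le|u|\le L_j$ for some $1\le j\le J$. Since $1-\cos(\pi v)\ge2v^2$ on $[-1,1]$, we then have

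$$G_j(u)\ge2L_{j-1}^2L_j^{-3/2}=2.$$

This proves the inequality, and so $h_n(x)\le P(Y=x)$.

Put $\varepsilon_n=1-\sum_{x\in Z_n}h_n(x)$. Each $y$ is congruent modulo $n$ to one element of $Z_n$, and modulo $n_j$ to $n/n_j\le2^j$ elements. Therefore

$$0\le\varepsilon_n\le\frac4{n^2}+\sum_{j=0}^J2^j\,\mathrm E[G_j(2Y/n)].$$

With $z=\pi|y|/L_j$, we have $G_j(2y/n)\le2\sqrt{L_j}\min(1,z^2/n^2)$. As $n$ runs over the powers of two, $\sum_n\min(n,z^2/n)\le4z$. It follows that

$$\sum_nn\varepsilon_n\le8+8\pi\,\mathrm E|Y|\sum_{j\ge0}2^jL_j^{-1/2}\le C(1+\Delta).\tag{11}$$

The successive increments of $S$ do not depend on $U$. Those assigned to $x$ add up to at most $P(Y=x)$, so the output is $m+x$ with at most this probability. After stage $n$ we have $S\ge1-\varepsilon_n$, and $\varepsilon_n\to0$ by (11). Hence the algorithm stops almost surely, and its output has exactly the law of $X$.

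Stage $n$ uses at most $7n$ evaluations. The first stage has $n<2(J+1)$, and a later stage $2n$ is reached with probability at most $\varepsilon_n$. Thus

$$\mathrm E[N]\le1+14(J+1)+14\sum_nn\varepsilon_n.$$

Since $J\le C(1+\log\log(3+\sigma))$, the conclusion follows from (11). $\square$

Results 4-6 determine the worst-case cost in terms of both parameters. Fix $r$ and let $4\le\Delta_0\le\sigma_0$. The best expected cost that a universal generator can guarantee over the laws with $\Delta\le\Delta_0$ and $\sigma\le\sigma_0$ has exact order

$$\Delta_0+\log\log\sigma_0.$$

For the lower bound, use the uniform law on the integers of $[-\Delta_0,\Delta_0]$ and the law $p_L$ with $2\pi\sqrt L=\sigma_0^2$. Both are symmetric and unimodal.

**4. Application to the Poisson and Binomial distributions.** The constant in Result 6 is large, and for light tails a simpler version is preferable. Run the same algorithm with

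$$T_{n,x}(y)=I(n\mid y-x)(1-4y^2/n^2),$$

starting from $n^*=\lfloor\sqrt8\,\tau\rfloor+1$. Again $T_{n,x}(y)\le I(y=x)$, and now $\varepsilon_n=4\tau^2/n^2$, so this generator is universal. The grids are nested and $\phi(-t)=\overline{\phi(t)}$. Hence a run ending at stage $n$ needs at most $n/2+1$ evaluations. The expected final value of $n$ is at most

$$n^*+\sum_{k\ge0}2^kn^*\varepsilon_{2^kn^*}=n^*+8\tau^2/n^*\le2\sqrt8\,\tau+1.$$

Since $\tau\le\sigma+1/2$, we obtain

$$\mathrm E[N]\le\sqrt8\,\sigma+3.\tag{12}$$

For a log-concave p.f., Bobkov *et al.* (2022, Theorem 1.1) prove that $\max_xp(x)\le2/\sqrt{1+4\sigma^2}$. If $\sigma\ge4$, an interval of length $\sigma/4$ thus has probability at most $1/2$, and so $\Delta\ge\sigma/16$. By Result 4 and (12), for fixed $r$ the optimal cost of a universal generator has order $1+\sigma$ at every log-concave law. This covers the Poisson, Binomial and Hypergeometric distributions.

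For the Poisson and Binomial distributions, $\Delta\sim\sigma\sqrt{2/\pi}$ as $\sigma\to\infty$. With $r=2$ and $\sigma$ large, the optimal cost therefore lies between $0.016\,\sigma$ and $2.83\,\sigma$. In particular, consider any implementation of the algorithm of Barabesi and Pratelli (2014) which works from evaluations and is exact on their whole class. Its expected number of iterations stays bounded on these distributions, but its expected number of evaluations grows at least linearly in $\sigma$.

**5. Application to the Poisson-Tweedie distribution.** Fix $a\in(0,1)$ and $b>0$, and consider the c.f.

$$\phi(t)=\exp\Big\{\frac ba\big[(1-c)^a-(1-ce^{it})^a\big]\Big\},\qquad0<c\le1.$$

For $c<1$ the law is unimodal (Hougaard *et al.*, 1997), with

$$\mathrm E[X]=bc(1-c)^{a-1},\qquad\sigma^2=bc(1-ac)(1-c)^{a-2}.$$

As $c\uparrow1$ it converges weakly to the Discrete Stable law, so its medians remain bounded. Since $X\ge0$, it follows that $\Delta=\mathrm E[X]+O(1)$, and hence $\log\log\sigma=o(\Delta)$. By Results 4 and 6, for fixed $r$ the optimal cost of a universal generator has exact order

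$$(1-c)^{a-1},\qquad c\uparrow1.$$

This is of smaller order than $\sigma$, and it is attained by the algorithm of Section 3. For $c=1$ the law is positive on the nonnegative integers and is not square-integrable, so Result 3 applies.

These bounds measure the price of universality. A generator which is told the family and its parameters is not subject to them. For instance, it may use the Poisson mixture representation together with the generator of Devroye (2009) for exponentially tilted Stable laws.

**6. Conclusions and future directions.** For exact universal generation from a fixed number of derivatives of the c.f., the mean absolute deviation gives the optimal order at every unimodal square-integrable law, up to an additive term of order $\log\log\sigma$. That term cannot be removed in general. The results count exact evaluations for a single variate. They do not bound the cost per variate of a long sample sharing one set-up, and they do not concern approximate generators or complex evaluation points.

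Barabesi and Pratelli (2014) suggest handling heavy tails through a power weight with a general exponent $\gamma$. If the values $\mathrm E[|X|^\gamma e^{itX}]$ are supplied, the algorithm of Section 3 with $m=0$, initial value $n=1$ and $T_{n,x}(y)=I(n\mid y-x)(1-|2y/n|^\gamma)$ is indeed exact whenever $\mathrm E|X|^\gamma<\infty$. For $\gamma<2$, Result 3 therefore shows that these values cannot, throughout that class, be recovered from finitely many evaluations. Lower bounds for such stronger oracles remain open, as does the sharp constant for the Poisson distribution.
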